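# Dueling RL without Covering Arguments: A Short Proof of the LPbRL Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning from one-bit comparisons of trajectories, with a non-Markovian linear score of dimension $d$ and unknown tabular dynamics. Pacchiano, Saha and Lee gave a $\sqrt T$ regret bound for their algorithm LPbRL in this setting. We give a short, self-contained proof of that bound, with the same dependence on all displayed parameters, for all $T$ simultaneously and against all history-dependent policies. Their known-model theorem follows along the way. The main step regresses a random vector on its own conditional mean, which compares sampled and expected features in every direction at once. The only concentration results we quote are Hoeffding's lemma and Ville's inequality.

## 1 Introduction

Comparing two behaviours is often easier than writing a reward function. Preference-based reinforcement learning therefore lets the agent learn from comparisons alone. Pacchiano, Saha and Lee (2021), PSL below, gave one of the first regret guarantees for this problem.

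Their algorithm estimates from *sampled* trajectories but plans with *expected* features in an *estimated* model. The original proof connects these objects through:

- two $\epsilon$-net arguments and a union bound over policies;
- a Freedman-type inequality and an empirical Bernstein inequality;
- two imported lemmas on trajectory distributions;
- separate analyses of the sum of the exploration bonuses and of the sum of their squares.

**Problem Setup (informal).** An MDP has $S$ states, $A$ actions and horizon $H$. In each round the learner runs two policies and sees which trajectory wins a logistic comparison. The main theorem of PSL (their Theorem 2) states that, with high probability and for all $T$,
$$R_T=\widetilde O\Big(\kappa d\sqrt T+H^{3/2}\sqrt{SAdTH}+HS\sqrt{AdTH}\Big),\tag{1}$$
where $\kappa$ measures the flatness of the logistic link. (Their abstract displays a different expression, which none of their theorems states.)

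The contributions are as follows.

1. We show that conditional means are not much larger than the samples they predict, in sum of squares and in every direction (Lemma 2). This one lemma handles both the features and the bonuses. It needs no net and no variance bound.
2. We deduce the known-model theorem (Sec. 3).
3. We prove (1) for LPbRL (Sec. 4). The unknown model enters through a triangle inequality, and only the squared bonuses need to be summed. Remark 1 records how we read three inconsistencies in the printed definitions.

**Related Work.** The only other analysis of this scheme that we know is by Macuglia et al. (2025), who adapt that of PSL to offline demonstrations. X. Chen et al. (2022), Wang et al. (2023) and Kausik et al. (2025) study different algorithms in greater generality, sometimes with better rates. Their proofs use eluder dimensions and uniform concentration over function classes. Schlaginhaufen et al. (2025) treat Markovian rewards with an RL oracle and obtain dependence $d^{3/2}$.

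Several ingredients below are known. The candidate-set argument of Lemma 3 is that of PSL, following Saha (2021). Lemma 1 follows Filippi et al. (2010) and Faury et al. (2020), and the bonuses come from Chatterji et al. (2021). The transition and counting estimates are standard (Kearns and Singh, 2002; Weissman et al., 2003; Jaksch et al., 2010).

Lemma 6 is a vector-noise form of the self-normalized bound of Abbasi-Yadkori et al. (2011); Rashidinejad et al. (2020) give another. We prove it by the recursion of Dani et al. (2008), and F. Chen et al. (2026) use a related reduction. Bounding the cross term of a Gram matrix by self-normalization is familiar from system identification (Sarkar and Rakhlin, 2019). Our contribution is to bring this device to LPbRL in the form of Lemma 2, and the resulting proof.

## 2 Problem Setup

**Notation.** We write $\|v\|_G^2=v^\top Gv$, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. Fix $\lambda>0$ and $0<\delta\le1/e$. As in PSL, $\widetilde O$ hides logarithms and treats $W,B,\lambda$ as constants.

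**RL model.** The state set $\mathcal S$ has size $S$, and there are $A\ge2$ actions (for $A=1$ the regret is zero). The transition kernel is $P$, and the initial distribution is known. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$. Policies may be randomized and history dependent. A policy $\pi$ has trajectory law $P^\pi$, with expectation $\mathbb E^\pi$.

**Embeddings.** A known map gives features $\phi(\tau)\in\mathbb R^d$, and $\phi(\pi)=\mathbb E^\pi\phi(\tau)$. The score of a policy is $s(\pi)=\langle\phi(\pi),w^*\rangle$, with $w^*$ unknown.

**Preference modeling.** In round $t$ the learner picks $\pi_t^1,\pi_t^2$ and runs them independently, obtaining $\tau_t^1,\tau_t^2$. Put
$$z_t=\phi(\tau_t^1)-\phi(\tau_t^2),\qquad \bar z_t=\phi(\pi_t^1)-\phi(\pi_t^2).$$
It then sees a bit $o_t$ with mean $\sigma(\langle z_t,w^*\rangle)$, where $\sigma(u)=1/(1+e^{-u})$.

**Assumption 1.** $\|w^*\|\le W$ and $\|\phi(\tau)\|\le B$ for all $\tau$, with $W,B>0$ known.

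**Definition 1.** $\kappa=\sup_{|u|\le2WB}1/\sigma'(u)$.

**Objective.** With $\pi^*$ maximizing the score over all policies, the regret is
$$R_T=\sum_{t\le T}r_t,\qquad r_t=s(\pi^*)-\tfrac12\big(s(\pi_t^1)+s(\pi_t^2)\big).$$

## 3 Preference-Based Learning with Known Model

### 3.1 Maximum Likelihood Estimation

Let
$$V_t=\kappa\lambda I+\sum_{\ell<t}z_\ell z_\ell^\top,\qquad g_t(w)=\lambda w+\sum_{\ell<t}\sigma(\langle z_\ell,w\rangle)z_\ell .$$
The regularized maximum likelihood estimate $\hat w_t$ solves $g_t(\hat w_t)=\sum_{\ell<t}o_\ell z_\ell$. LPbRL uses its projection
$$w_t\in\arg\min_{\|w\|\le W}\|g_t(w)-g_t(\hat w_t)\|_{V_t^{-1}}.$$
Define
$$D_t=d\log\Big(1+\frac{4tB^2}{\kappa\lambda d}\Big),\qquad \beta_t=\sqrt\lambda\,W+\sqrt{\log(1/\delta)+2D_t},$$
$$\alpha_t=20BW\sqrt{d\log\big(t(1+2t)/\delta\big)}.$$

**Lemma 1.** *With probability at least $1-\delta^2$, $\|w_t-w^*\|_{V_t}\le2\kappa\beta_t$ for all $t$.*

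The proof is in Appendix A.1.

### 3.2 Algorithm and Analysis

We describe both versions of LPbRL together. Before round $t$ the learner holds a model $\hat P_t$, a bonus $\hat B_t(\pi)\ge0$ and a radius $\gamma_t$, all determined by the past. Let $\hat{\mathbb E}_t^\pi$ denote expectation in that model, and set
$$\hat\phi_t(\pi)=\hat{\mathbb E}_t^\pi\phi(\tau),\qquad x_t=\hat\phi_t(\pi_t^1)-\hat\phi_t(\pi_t^2),\qquad \widetilde V_t=\kappa\lambda I+\sum_{\ell<t}x_\ell x_\ell^\top,$$
$$C_t(\pi,\pi')=\gamma_t\|\hat\phi_t(\pi)-\hat\phi_t(\pi')\|_{\widetilde V_t^{-1}}+\hat B_t(\pi)+\hat B_t(\pi').$$

> **Algorithm 1: LPbRL (PSL).** For $t=1,2,\dots$:
>
> 1. Let $\Pi_t=\{\pi:\ \langle\hat\phi_t(\pi')-\hat\phi_t(\pi),w_t\rangle\le C_t(\pi,\pi')\text{ for all }\pi'\}$.
> 2. Choose $(\pi_t^1,\pi_t^2)$ to maximize $C_t(\pi,\pi')+\hat B_t(\pi)+\hat B_t(\pi')$ over $\pi,\pi'\in\Pi_t$.
> 3. Run both policies, observe $o_t$, and update.

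The set $\Pi_t$ is compact and contains a maximizer of the estimated score, so step 2 is well defined. With a known model, take $\hat P_t=P$, $\hat B_t=0$ and $\gamma_t=2\kappa\beta_t+\alpha_t$.

**Theorem 1.** *With a known model, with probability at least $1-\delta$, for all $T$,*
$$R_T\le(4\kappa\beta_T+2\alpha_T)\sqrt{2TD_T}.$$

PSL fix $T$ and put $\alpha_T$ in every radius. The proof below gives the same bound for that choice.

### 3.3 Regret Analysis: Proof of Theorem 1

Lemma 1 controls the error along the sampled vectors $z_\ell$, whereas the algorithm uses their means. The next lemma passes from one to the other.

**Lemma 2 (Means versus samples).** *Let $y_t\in\mathbb R^k$ be adapted to a filtration $(\mathcal F_t)$, with $\|y_t\|\le L$, and let $m_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$. With probability at least $1-\delta^2$, for all $t$ and all $v\in\mathbb R^k$,*
$$\sqrt{\sum_{\ell<t}\langle m_\ell,v\rangle^2}\le\sqrt{\sum_{\ell<t}\langle y_\ell,v\rangle^2}+3L\|v\|\sqrt{k\log(t/\delta)}.$$

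The proof, in Appendix A.2, uses $m_\ell$ as a regressor for the noise $y_\ell-m_\ell$. The resulting event does not involve $v$, so $v$ may depend on the data.

**Corollary 1.** *Let $\overline V_t=\kappa\lambda I+\sum_{\ell<t}\bar z_\ell\bar z_\ell^\top$. For either version of the algorithm, with probability at least $1-2\delta^2$, $\|w_t-w^*\|_{\overline V_t}\le2\kappa\beta_t+\alpha_t$ for all $t$.*

*Proof.* Apply Lemma 2 with $y_\ell=z_\ell$, $L=2B$ and $v=w_t-w^*$. Since $\|v\|\le2W$, its last term is at most $\alpha_t$. The map $r\mapsto\sqrt{\kappa\lambda\|v\|^2+r^2}$ is increasing and 1-Lipschitz for $r\ge0$, so $\|v\|_{\overline V_t}\le\|v\|_{V_t}+\alpha_t$. Now use Lemma 1. ∎

The remaining step is deterministic and serves both versions. Write
$$b_t=\hat B_t(\pi_t^1)+\hat B_t(\pi_t^2),\qquad Q_t=\sqrt{\sum_{\ell<t}b_\ell^2}.$$

**Lemma 3.** *Suppose that for all $t\le T$ and all $\pi$,*
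$$\gamma_t\ge WB,\qquad\|w_t-w^*\|_{\widetilde V_t}\le\gamma_t,\qquad|\langle\hat\phi_t(\pi)-\phi(\pi),w^*\rangle|\le\hat B_t(\pi).$$
*Then $R_T\le2\big(\max_{t\le T}\gamma_t\big)\sqrt{2TD_T}+4Q_{T+1}\sqrt T$.*

The proof is in Appendix A.3. With a known model, $\widetilde V_t=\overline V_t$, $\hat\phi_t=\phi$ and $Q_t=0$. Also $\gamma_t\ge\alpha_t\ge WB$ and $2\delta^2\le\delta$. Corollary 1 and Lemma 3 therefore prove Theorem 1. ∎

## 4 Unknown Model: Algorithm and Analysis

**Algorithm description.** Let $N_t(s,a)$ count the transitions out of $(s,a)$ observed before round $t$. Let $\hat P_t$ be the empirical kernel, with an arbitrary distribution where $N_t=0$. For $n\ge2$ put
$$U(n)=H\log(SA)+\log\frac{12A^S\log n}{\delta}.$$
With $n=N_t(s,a)$, let $\xi_t(s,a)=\min\{1,2\sqrt{U(n)/n}\}$, taken to be $1$ when $n\le1$. The bonus is
$$\hat B_t(\pi)=4WB\,\hat{\mathbb E}_t^\pi f_t,\qquad f_t(\tau)=\sum_{h<H}\xi_t(s_h,a_h).$$
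In the notation of PSL this is $\widehat B_t(\pi,2WB,\delta/(2A^S))$. We allow any radii with
$$\gamma_t\ge2\kappa\beta_t+\alpha_t+Q_t.\tag{2}$$
The radii of PSL satisfy (2); see Appendix B.3.

**Remark 1 (The printed definitions).** In three places the definitions of PSL do not match what their proof uses. We resolve them as follows.

- The covariates $z_t$ have norm up to $2B$, not $B$. Definition 1 and the logarithm $D_t$ account for this, as their appeal to Faury et al. also requires.
- Their radius is printed with $\widehat B_t(\pi_\ell^i)$, but its derivation produces $\widehat B_\ell(\pi_\ell^i)$. We use the latter.
- Steps 1 and 2 are printed with bonuses at different confidence levels, which their regret proof treats as equal. We use the level of step 1 in both. Keeping the mismatch would multiply our bound by at most $\sqrt{1+(S+1)/H}$ (Appendix B.3).

### 4.1 Analysis of the Regret

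The first lemma bounds the model error for all policies at once.

**Lemma 4.** *With probability at least $1-\delta^2$, for all $t$ and all $\pi$,*
$$\mathrm{TV}(P^\pi,\hat P_t^\pi)\le\min\{\mathbb E^\pi f_t,\ \hat{\mathbb E}_t^\pi f_t\}.$$

The second is Lemma 2 in dimension one, followed by counting visits.

**Lemma 5.** *On the event of Lemma 4, outside a further event of probability at most $\delta^2$, for all $T$,*
$$Q_{T+1}\le K_T:=40\,WB\,H^{3/2}\sqrt{SA\;U(2HT)\log(2eHT/\delta)}.$$

Both are proved in Appendix B. They give the main result.

**Theorem 2.** *Run LPbRL with radii satisfying (2). With probability at least $1-2\delta$, for all $T$ simultaneously,*
$$R_T\le2\Big(\max_{t\le T}\gamma_t\Big)\sqrt{2TD_T}+4K_T\sqrt T.$$
*If equality holds in (2), then on the same event*
$$R_T\le2(2\kappa\beta_T+\alpha_T+K_T)\sqrt{2TD_T}+4K_T\sqrt T,$$
*and hence (1) holds.*

*Proof.* Corollary 1 and Lemmas 4 and 5 hold together with probability at least $1-4\delta^2\ge1-2\delta$.

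If $\|v\|\le2W$, the function $\langle\phi(\tau),v\rangle$ ranges over an interval of length at most $4WB$. By Lemma 4, for all $\ell$, $\pi$ and such $v$,
$$|\langle\hat\phi_\ell(\pi)-\phi(\pi),v\rangle|\le\hat B_\ell(\pi).$$
Taking $v=w^*$ gives the third hypothesis of Lemma 3. Taking $v=w_t-w^*$ gives $|\langle x_\ell-\bar z_\ell,v\rangle|\le b_\ell$. The Euclidean triangle inequality, Corollary 1 and (2) then yield the second hypothesis:
$$\|v\|_{\widetilde V_t}\le\|v\|_{\overline V_t}+Q_t\le\gamma_t.$$
The first holds because $\alpha_t\ge WB$. Lemmas 3 and 5 now give both displayed bounds.

Finally, $\beta_T$, $\alpha_T$ and $\sqrt{D_T}$ are $\widetilde O(\sqrt d)$. Since $U(2HT)=\widetilde O(H+S)$, we have $K_T=\widetilde O(H^2\sqrt{SA}+H^{3/2}S\sqrt A)$. Substituting gives (1). ∎

PSL state their theorem with probability $1-15\delta$, so the restriction $\delta\le1/e$ loses nothing.

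## 5 Discussions and Future Scopes

The analysis of LPbRL reduces to one comparison between samples and their means, applied once to the features and once to the bonuses. The logistic link enters only through Lemma 1. Any estimator in the ball of radius $W$ with a confidence bound in the norm of $V_t$ can be substituted, with its radius in place of $2\kappa\beta_t$.

We have not tried to optimize the powers of $H$ and $S$, and we do not address the cost of computing steps 1 and 2. It would be interesting to know whether an equally short argument gives minimax rates.

## A Appendix for Section 3

Appendices A and B use (3), (4) and Lemma 6 from Appendix C, which depends on nothing before it.

### A.1 Proof of Lemma 1

Use the filtration in which the trajectories of each round are revealed before its bit. Apply Lemma 6 with $\psi_t=z_t$, $y_t=o_t-\frac12$, $L=\frac12$ and $\mu=\kappa\lambda$. By (4), $\|M_t\|^2_{V_t^{-1}}\le D_t+\log(1/\delta)$.

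The vector $g_t(\hat w_t)-g_t(w^*)=M_t-\lambda w^*$ therefore has $V_t^{-1}$-norm at most $\beta_t$. Since $w^*$ is feasible in the projection, $\|g_t(w_t)-g_t(w^*)\|_{V_t^{-1}}\le2\beta_t$. With $v=w_t-w^*$, the bound $\sigma'\ge1/\kappa$ on $[-2WB,2WB]$ gives
$$\|v\|_{V_t}^2\le\kappa\langle v,g_t(w_t)-g_t(w^*)\rangle\le2\kappa\beta_t\|v\|_{V_t}.\qquad∎$$

### A.2 Proof of Lemma 2

Apply Lemma 6 with $\psi_t=m_t$ and $\mu=L^2$. By (4), $\log\det(G_t/\mu)\le k\log t$, so
$$\|G_t^{-1/2}M_t\|_F\le2L\sqrt{k\log(t/\delta)}.$$
Both $L\|v\|$ and $(\sum_{\ell<t}\langle m_\ell,v\rangle^2)^{1/2}$ are at most $\|v\|_{G_t}$. Substitute $m_\ell=y_\ell-\varepsilon_\ell$ in one factor of each $\langle m_\ell,v\rangle^2$ and use Cauchy–Schwarz:
$$\begin{aligned}\|v\|_{G_t}^2&=L^2\|v\|^2+\sum_{\ell<t}\langle m_\ell,v\rangle\langle y_\ell,v\rangle-v^\top M_tv\\&\le\|v\|_{G_t}\Big(L\|v\|+\sqrt{\textstyle\sum_{\ell<t}\langle y_\ell,v\rangle^2}+\|G_t^{-1/2}M_t\|_F\|v\|\Big).\end{aligned}$$
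For $v\ne0$, divide by $\|v\|_{G_t}$ and use $k\log(t/\delta)\ge1$. ∎

### A.3 Proof of Lemma 3

The hypotheses and Cauchy–Schwarz give, for all $\pi,\pi'$,
$$\big|s(\pi')-s(\pi)-\langle\hat\phi_t(\pi')-\hat\phi_t(\pi),w_t\rangle\big|\le C_t(\pi,\pi').$$
Hence $\pi^*\in\Pi_t$, and every $\pi\in\Pi_t$ satisfies $s(\pi^*)-s(\pi)\le2C_t(\pi,\pi^*)$.

Put $q_t=\|x_t\|^2_{\widetilde V_t^{-1}}$. The pair $(\pi,\pi^*)$ is eligible in step 2, so $C_t(\pi,\pi^*)\le\gamma_t\sqrt{q_t}+2b_t$. Since also $r_t\le2WB\le2\gamma_t$,
$$r_t\le2\gamma_t\sqrt{\min\{1,q_t\}}+4b_t\le2\gamma_t\sqrt{2\log(1+q_t)}+4b_t.$$
By (4), $\sum_{t\le T}\log(1+q_t)\le D_T$. Sum over $t$ and apply Cauchy–Schwarz to both terms. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 4

List the observed transitions in order, taking $\tau_t^1$ before $\tau_t^2$. Fix $(s,a)$, a set $Z\subseteq\mathcal S$ and $j\ge1$, and write $U_j=U(2^j)$. Apply (3) with $y=1$ when a transition lands in $Z$ and $y=-1$ otherwise. Use the weight $u=\sqrt{U_j/2^j}$ on transitions out of $(s,a)$, and zero on the rest.

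Suppose that for some $t$ we have $n=N_t(s,a)\in[2^j,2^{j+1})$ and
$$\hat P_t(Z\mid s,a)-P(Z\mid s,a)>2\sqrt{U(n)/n}.$$
Then the sum in (3) exceeds $4u\sqrt{nU(n)}-nu^2/2\ge3U_j$. This has probability at most $e^{-3U_j}\le\big(\delta/(8jSA2^S)\big)^3$. These probabilities sum to at most $\delta^2$ over $s,a,Z,j$. Outside their union,
$$\mathrm{TV}\big(\hat P_t(\cdot\mid s,a),P(\cdot\mid s,a)\big)\le\xi_t(s,a)\quad\text{for all }t,s,a.$$

Now run any $\pi$ in both models from a common initial state. While the histories agree, use the same action and couple the next states maximally. If the runs agree through $(s_h,a_h)$, they separate at the next transition with probability at most $\xi_t(s_h,a_h)$. Summing over $h$, they separate with probability at most the expectation of $f_t$ along either run. ∎

### B.2 Proof of Lemma 5

Since $0\le f_t\le H-1$, Lemma 4 gives
$$\hat{\mathbb E}_t^\pi f_t\le\mathbb E^\pi f_t+(H-1)\,\mathrm{TV}(P^\pi,\hat P_t^\pi)\le H\,\mathbb E^\pi f_t.$$
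So $b_t$ is at most $4WBH$ times the conditional mean of $y_t=f_t(\tau_t^1)+f_t(\tau_t^2)\in[0,2H]$. Put $\bar U=U(2HT)$ and $\Lambda=\log(2eHT/\delta)$. Lemma 2 with $k=1$ gives, for all $T$,
$$Q_{T+1}\le4WBH\Big(\sqrt{\textstyle\sum_{t\le T}y_t^2}+6H\sqrt\Lambda\Big).$$

By Cauchy–Schwarz, $y_t^2$ is at most $2H$ times the sum of $\xi_t^2$ over the transitions of round $t$. If the $i$-th transition out of $(s,a)$ occurs in round $t\le T$, then $N_t(s,a)\ge i-2(H-1)$. Its value of $\xi_t^2$ is at most $1$, and at most $4\bar U/(i-2H)$ when $i>2H$.

Since $\bar U\ge H\log2\ge2H/3$, each pair $(s,a)$ contributes at most $2H+4\bar U\Lambda\le7\bar U\Lambda$. Therefore
$$\sum_{t\le T}y_t^2\le14HSA\bar U\Lambda.$$
Conclude using $H\le SA\bar U$ and $\sqrt{14}+6<10$. ∎

### B.3 The Printed Tuning

This subsection supports Remark 1 and the comparison with PSL. Theorem 2 does not depend on it.

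**The radius.** For a horizon $T$, PSL use
$$\gamma_t=\sqrt2(4\kappa\beta_t+\alpha_T)+\frac1t+2\sqrt{\sum_{\ell<t}\sum_{i=1}^2B'_\ell(\pi_\ell^i)^2}.$$
Here $B'_\ell$ is $\hat B_\ell$ with $U$ increased by $\log(4\ell^3\delta/\delta')$, and $\delta/\delta'\ge1$ is their bound on the size of a net. Thus
$$\hat B_\ell\le B'_\ell\le\hat B_\ell\sqrt{1+\log(4T^3\delta/\delta')/U(2)}.$$
The left inequality gives (2). The right one, with Lemma 5 and $U(2)\ge(H+S)\log2$, bounds the last term of $\gamma_t$ by
$$\widetilde O\Big(H^{3/2}\sqrt{SA\,\big(H+S+\log(1/\delta')\big)}\Big).$$
This is at most the order of the term $\sqrt{\omega_T}$ in the formal version of their theorem, so Theorem 2 recovers that rate too. The quantity $\log(1/\delta')$ is of order $d\log T$ and is suppressed in their statement (1). With equality in (2), it does not arise.

**The selection bonus.** The printed step 2 uses a bonus $B_t^-$ in which $U$ is decreased by $\log(2A^S)$. Then $B_t^-\le\hat B_t\le cB_t^-$ with $c=\sqrt{1+(S+1)/H}$. Step 2 is used only once, in Appendix A.3, where it would give $C_t(\pi,\pi^*)\le c(\gamma_t\sqrt{q_t}+2b_t)$. The regret bound would be multiplied by $c$.

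## C Miscellaneous Technical Lemmas

Hoeffding's lemma states that $\mathbb Ee^{X-\mathbb EX}\le e^{r^2/2}$ if $|X|\le r$. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^c$ with probability at most $e^{-c}$.

Let $y_t$ be adapted vectors, and write $\varepsilon_t=y_t-\mathbb E[y_t\mid\mathcal F_{t-1}]$. If $\|y_t\|\le1$ and the vectors $u_t$ are predictable, these two facts give
$$\Pr\Big(\exists n:\ \sum_{t\le n}\big(\langle u_t,\varepsilon_t\rangle-\tfrac12\|u_t\|^2\big)\ge c\Big)\le e^{-c}.\tag{3}$$

For $\psi_t\in\mathbb R^k$ and $\mu>0$, put $G_t=\mu I+\sum_{\ell<t}\psi_\ell\psi_\ell^\top$ and $q_t=\|\psi_t\|_{G_t^{-1}}^2$. The identity $\det G_{t+1}=(1+q_t)\det G_t$ and the AM–GM inequality for eigenvalues give
$$\sum_{\ell<t}\log(1+q_\ell)=\log\det(G_t/\mu)\le k\log\Big(1+\frac{\sum_{\ell<t}\|\psi_\ell\|^2}{\mu k}\Big).\tag{4}$$

**Lemma 6.** *Let $\|y_t\|\le L$, let $\psi_t$ be predictable, and put $M_t=\sum_{\ell<t}\psi_\ell\varepsilon_\ell^\top$. With probability at least $1-\delta^2$, for all $t$,*
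$$\|G_t^{-1/2}M_t\|_F^2\le4L^2\big(\log\det(G_t/\mu)+\log(1/\delta)\big).$$

*Proof.* Rescale $y_t$ so that $L=1$. Let $\Phi_t=\operatorname{tr}(M_t^\top G_t^{-1}M_t)$ be the left side. The vector $u_t=M_t^\top G_t^{-1}\psi_t/(1+q_t)$ is predictable. Expand $\Phi_{t+1}$ using
$$M_{t+1}=M_t+\psi_t\varepsilon_t^\top,\qquad G_{t+1}^{-1}=G_t^{-1}-\frac{G_t^{-1}\psi_t\psi_t^\top G_t^{-1}}{1+q_t}.$$
Since $\|\varepsilon_t\|\le2$ and $q/(1+q)\le\log(1+q)$,
$$\begin{aligned}\Phi_{t+1}-\Phi_t&=2\langle u_t,\varepsilon_t\rangle-(1+q_t)\|u_t\|^2+\frac{q_t}{1+q_t}\|\varepsilon_t\|^2\\&\le2\langle u_t,\varepsilon_t\rangle-\|u_t\|^2+4\log(1+q_t).\end{aligned}$$
Sum from $\Phi_1=0$, then apply (3) with $c=2\log(1/\delta)$ and the equality in (4). ∎
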